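\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{A.\arabic{alem}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\newcommand{\wh}{\widehat}
\newcommand{\mc}{\mathcal}

\begin{document}

\begin{center}
\textbf{What the Second Period Is Worth: Individualized Treatment Regimes\\ from Crossover Designs with Unknown Carryover}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An individualized treatment regime can be estimated from a $2\times2$ crossover trial by correcting each within-patient difference for carryover. When nothing is known about the size of the carryover, the standard view is that the second period adds nothing to the first. We show that, for additive carryover depending on the covariates, this view is correct only under a Gaussian condition that nondegenerate bounded outcomes never satisfy. We derive the efficiency bound for comparing regimes without assuming that the outcomes have a density, and we construct a reward that attains it. For bounded outcomes we find the exact asymptotic minimax regret, both in a stratified population and, with continuous covariates, for the worst-served patient. Between-patient variation enters these constants with weight $0$ when carryover is absent, weight $1$ in a parallel design, and weight $1/\pi^2$ when carryover is unknown. If individual treatment effects are at most $18\%$ of the outcome range, a parallel trial needs $\pi^2$ times as many patients to give the same guarantee.
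\end{abstract}

\section{Introduction}

An individualized treatment regime (ITR) selects a treatment from a patient's covariates. A crossover trial is an attractive source of data for learning one, since the difference between a patient's two responses is free of between-patient variation. That difference is biased, however, if the first treatment carries over into the second period.

Nguyen et al.\ (2019) let the carryover be an unknown function of the covariates and the first treatment. They estimate this function, correct the response difference, and use the result as the reward in generalized outcome weighted learning (GOWL; Zhao et al., 2012; Chen et al., 2018). They prove that the resulting regime is consistent. But the carryover estimate is itself a between-patient comparison. Once it has been paid for, is anything left of the second period?

The classical answer is no. In the normal linear model with unrestricted carryover, the treatment effect is estimated from period 1 alone (Grizzle, 1965; Senn, 2002). Jiang and Ding (2025, Proposition 4) reach the same conclusion for linear unbiased estimators in a design-based model. Attempts to keep period 2 have relied on a sign restriction (Shi and Ye, 2024) or on a preliminary test, which distorts inference (Freeman, 1989; Liu and Zhang, 2026).

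In this paper we show that the causal assumptions of Nguyen et al.\ lead to a different answer. They make the joint distributions of the two responses in the two sequences translates of each other, even though treatment effects may vary arbitrarily between patients. The cost of estimating a translation is governed by Fisher information, and it can be much less than a variance. We determine this cost for every outcome distribution with finite variance. We then solve the worst-case problem for bounded outcomes, which gives exact minimax regret constants. To our knowledge, neither the gain from period 2 nor these constants have been obtained before.

Several of our tools are classical. Adaptive estimation of a shift goes back to Stein (1956), Beran (1974) and Bickel (1982), and Newey (1988) achieves it with a growing set of moment conditions. With no covariates and a smooth density, our efficiency bound could be derived from that theory once the translation structure is noticed. The closest causal work is by Athey et al.\ (2023) and Kim (2026). They gain efficiency from non-Gaussian outcomes with one response per patient, by modeling the treatment effect or the outcome mean. We model neither. The constant $\pi^2$ comes from the least Fisher information on an interval (Huber, 1974; Bickel, 1981). We need a refinement that involves the mean, analogous to the variance inequality of Bhatia and Davis (2000).

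Section 2 reviews crossover GOWL and introduces an augmented reward. Section 3 states the efficiency and minimax results, Section 4 evaluates them in examples, and Section 5 discusses their limits. Proofs are in the Appendix.

\section{Methodology}

\subsection{Existing Methods}

We observe $n$ independent copies of $(X,A,Y_1,Y_2)$. Treatment $A\in\{-1,1\}$ is given in period 1 and $-A$ in period 2. The probabilities $p=P(A=1\mid X)$ and $q=1-p$ are known. The counterfactual outcomes $Y^*(1),Y^*(-1)$ are jointly independent of $A$ given $X$, and
\begin{equation}\label{model}
Y_1=Y^*(A),\qquad Y_2=Y^*(-A)+\delta_A(X).
\end{equation}
The unknown functions $\delta_{\pm1}$ include any period effect. Write
\[
T=Y^*(1)-Y^*(-1),\qquad S=Y^*(1)+Y^*(-1),\qquad \tau(x)=E(T\mid X=x).
\]
The value of a regime $D$ is $\mc V(D)=E\,Y^*\{D(X)\}$. It is maximized by $D_0=\sign\tau$, where $\sign0=1$.

Order the responses by treatment: let $Z=(Y_1,Y_2)^\top$ if $A=1$ and $Z=(Y_2,Y_1)^\top$ if $A=-1$. Put
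\[
m_a(x)=E(Z\mid X=x,A=a),\qquad \xi=Z-m_A(X),\qquad \ell=(1,-1)^\top.
\]
Then $\tau=m_{1,1}-m_{-1,2}$, where the second subscript denotes a coordinate. Fitted regressions $\wh m_a$ give corresponding quantities $\wh\tau$ and $\wh\xi$, and $\wh\tau$ is a contrast of period 1 fits.

Crossover GOWL uses the reward $\wh R=Y_1-Y_2+\wh\delta_A(X)$. If $\wh\delta_a$ is the difference between the period 2 and period 1 fits for treatment $-a$, then
\[
A\wh R=\wh\tau(X)+\ell^\top\wh\xi.
\]
Suppose that $X$ is discrete and the fits are cell means. The residuals then sum to zero in every cell, so unpenalized crossover GOWL returns $\sign\wh\tau$. In this case period 2 cancels exactly.

\subsection{An Augmented Crossover Reward}

Under \eqref{model}, the law $Q_x$ of $\xi$ given $X=x$ is the same in both sequences. Conversely, any distribution with this property has the form \eqref{model}, with $(-\delta_{-1},\delta_1)^\top=m_1-m_{-1}$. To exploit this, let $\omega=A/P(A\mid X)$ and $v=(q,p)^\top$, and consider rewards
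\begin{equation}\label{reward}
\wh\Gamma=A\wh R+\omega\,\wh\phi(\wh\xi,X).
\end{equation}
Errors in $\wh m_{\pm1}$ cancel to first order if the gradient of $\wh\phi(\cdot,x)$ has mean $v$ under $Q_x$. The linear choice $v^\top z$ gives the usual augmented inverse probability weighted reward from period 1. Nonlinear choices can have smaller variance. Let $\mc C$ be the class of $C^1$ functions on $\mathbb R^2$ with bounded gradient, and define
\begin{equation}\label{J}
J(x)=\inf\{\Var_{Q_x}\phi:\ \phi\in\mc C,\ E_{Q_x}\nabla\phi=v\}.
\end{equation}

We approximate this infimum by ridge regression. Enumerate $\mathbb Q^2$ as $\alpha_1,\alpha_2,\ldots$ with $|\alpha_i|\le i$. Let $b(z)$ be the column vector with entries $\cos\alpha_i^\top z$ and $\sin\alpha_i^\top z$ for $i\le k$, and let $B(z)=(1,z^\top,b(z)^\top)^\top$. With expectations under $Q_x$, put $\bar b=Eb$, $G=E(\partial b/\partial z^\top)$ and $M=E(BB^\top)$. Define
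\begin{equation}\label{ridge}
\phi_k(z,x)=v^\top z+\gamma^\top\{b(z)-\bar b-Gz\},
\end{equation}
where $\gamma$ minimizes $E\phi_k^2+|\gamma|^2/k$. Call the minimum $J_k(x)$. Explicitly, with $H=(-\bar b,\,-G,\,\mathrm{Id})$,
\begin{equation}\label{gamma}
\gamma=-(HMH^\top+k^{-1}\mathrm{Id})^{-1}HM\,(0,v^\top,0)^\top.
\end{equation}
The vector $\bar b$ is part of $M$, and $G$ is a linear function of $\bar b$. Hence $M$ determines $\phi_k$. Fix a constant $M_1$ that bounds the entries of $M$. Call a matrix \emph{admissible} if it is positive semidefinite and its entries are bounded by $M_1$.

\medskip
\noindent\textbf{Algorithm 1.} Take $k=\lceil\log n\rceil$ and split the sample into halves.
\begin{enumerate}
\item On one half, regress $Z$ on $(X,A)$ to obtain $\wh m_{\pm1}$.
\item On the same half, regress $B(\wh\xi)B(\wh\xi)^\top$ on $X$ to obtain an admissible $\wh M$. Substitute it in \eqref{ridge} and \eqref{gamma} to obtain $\wh\phi$.
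\item Evaluate \eqref{reward} on the other half. Repeat with the halves exchanged.
\end{enumerate}

The splitting is the usual cross-fitting (Chernozhukov et al., 2018). The rewards can be smoothed, or passed to GOWL with labels $\sign\wh\Gamma_i$ and weights $|\wh\Gamma_i|$.

Let $\Gamma_k=\tau(X)+\ell^\top\xi+\omega\phi_k(\xi,X)$ be the reward computed without estimation error. Measure the errors at $x$ by
\[
e_0=|\wh m_1-m_1|+|\wh m_{-1}-m_{-1}|+|\wh{\bar b}-\bar b|,\qquad e=e_0+|\wh M-M|,
\]
using Euclidean norms. Throughout, $C_k$ denotes a bound of the form $Ck^C$, where $C$ depends only on the constants in the assumptions.

\begin{lem}\label{lem:reward}
Treat the fits as fixed, with $\wh M$ admissible. Then
\[
|E(\wh\Gamma\mid X)-\tau(X)|\le C_ke_0^2,\qquad |\wh\Gamma-\Gamma_k|\le C_k\,e\,(1+|\xi|).
\]
Moreover, $E(\Gamma_k\mid X)=\tau(X)$ and $\Var(\Gamma_k\mid X)\le\Var(T\mid X)+J_k/(pq)$.
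\end{lem}

\section{Theoretical Results}

We first consider $\theta_h=E\{h(X)\tau(X)\}$ for bounded $h$. Taking $h=(D-D')/2$ gives $\mc V(D)-\mc V(D')$. The Appendix lists the assumptions and shows that $\Gamma_k$ has an $L_2$ limit $\Gamma^*$.

\begin{thm}\label{t:eff}
(a) Under Assumptions 1--4, the efficient influence function for $\theta_h$ is $h\Gamma^*-\theta_h$. The efficiency bound is $\Var(h\tau)+E\{h^2\sigma^2(X)\}$, where
\[
\sigma^2(x)=\Var(T\mid X=x)+\frac{J(x)}{pq}.
\]
(b) Under Assumptions 1--5, the sample mean $\mathbb P_n(h\wh\Gamma)$ attains this bound. Indeed, for any countable, uniformly bounded VC-subgraph class $\mc H$,
\[
\sup_{h\in\mc H}|\mathbb P_n\{h(\wh\Gamma-\Gamma^*)\}|=o_P(n^{-1/2}).
\]
\end{thm}

Without carryover, $T$ is observed, so $J/(pq)$ is the price of carryover. Let $\Sigma$ be the covariance matrix of $Q_x$. For period 1 alone, the bound of Hahn (1998) has in place of $\sigma^2(x)$ the quantity
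\[
\sigma^2_{\rm par}(x)=\frac{\Sigma_{11}}p+\frac{\Sigma_{22}}q=\Var(T\mid X=x)+\frac{v^\top\Sigma v}{pq}.
\]

\begin{thm}\label{t:gauss}
Condition on $X=x$, suppose that $\Sigma$ is nonsingular, and let $U=v^\top\xi$.

(a) We have $\sigma^2(x)\le\sigma^2_{\rm par}(x)$. Equality holds if and only if $U$ is normal and is independent of the residual from the linear regression of $T$ on $U$. In particular, the inequality is strict for bounded outcomes.

(b) If $Q_x$ has a weakly differentiable density with finite Fisher information matrix $I$ for location, then $J=v^\top I^{-1}v$.

(c) Unless $U$ has an absolutely continuous density with finite Fisher information, $J=0$. Thus carryover has no first-order cost if $U$ has an atom or its density has a jump.
\end{thm}

We now turn to guarantees that hold uniformly over bounded outcomes. Let $p=1/2$. Suppose it is known that $(S,T)\in K$ almost surely, where $K\subset\mathbb R^2$ is compact and convex, has nonempty interior, and is symmetric about both axes. We compare three settings, indexed by a number $\lambda$:
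\begin{center}
\begin{tabular}{ll}
$\lambda=0$: & both periods are observed, and $\delta_{\pm1}=0$;\\
$\lambda=1/\pi^2$: & both periods are observed, and $\delta_{\pm1}$ are unknown;\\
$\lambda=1$: & only $(X,A,Y_1)$ is observed, as in a parallel design.
\end{tabular}
\end{center}
Define
\[
\sigma_\lambda^2=\max_{(s,t)\in K}\,(t^2+\lambda s^2).
\]
In the next two theorems, the infimum is over all procedures available in the setting, including those that use knowledge of $K$. The supremum is over all distributions satisfying the stated conditions.

\begin{thm}\label{t:strata}
Let $X$ take finitely many values, with fixed probabilities $w_x>0$. In each of the three settings,
\[
\lim_{n\to\infty}\sqrt n\,\inf_{\wh D}\sup_P E\{\mc V(D_0)-\mc V(\wh D)\}=c_0\,\sigma_\lambda\sum_x\sqrt{w_x},
\]
where $c_0=\max_{a>0}a\Phi(-a)\approx0.170$ and $\Phi$ is the standard normal distribution function. For $\lambda=1/\pi^2$, the limit is attained by running Algorithm 1 with sample means within each stratum and taking $\wh D(x)=\sign\sum_{i:X_i=x}\wh\Gamma_i$.
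\end{thm}

This rule is unpenalized GOWL with the augmented reward. By Section 2.1, the corresponding rule with the plug-in reward cannot improve on the constant for $\lambda=1$.

For continuous covariates we consider the largest loss at any covariate value. The carryover need be only half as smooth as the treatment effect.

\begin{thm}\label{t:holder}
Let $X$ be uniform on $[0,1]^d$, let $\mc X_0\subset(0,1)^d$ be a closed cube of positive volume, and fix $0<\beta\le1$ and $L>0$. Suppose that $|\tau(x)-\tau(x')|\le|x-x'|^\beta$. Suppose also that, for each $a$, the laws of $Z$ given $(x,a)$ and given $(x',a)$ are within $L|x-x'|^{\beta/2}$ in $1$-Wasserstein distance. Put $g(x)=(1-|x|^\beta)_+$. In each of the three settings,
\[
\inf_{\wh D}\sup_PE\sup_{x\in\mc X_0}|\tau(x)|\,1\{\wh D(x)\ne D_0(x)\}\ \sim\
\left\{\frac{2d}{(2\beta+d)\int g^2}\cdot\frac{\sigma_\lambda^2\log n}{n}\right\}^{\beta/(2\beta+d)}.
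\]
For $\lambda=1/\pi^2$, this is attained by the sign of a kernel average of the $\wh\Gamma_i$.
\end{thm}

The factor $c_0$ is familiar from treatment choice (Hirano and Porter, 2009; Stoye, 2009). The kernel $g$ and its constant come from sup-norm estimation (Korostelev, 1993; Donoho, 1994). The new content is that unknown carryover corresponds exactly to $\lambda=1/\pi^2$. The lower bounds use carryover that tends to zero, so a known positive bound on $|\delta_{\pm1}|$ changes neither theorem.

\section{Numerical Illustrations}

Suppose that the counterfactual outcomes lie in $[-1/2,1/2]$ and that $|T|\le\kappa$, where $0<\kappa\le1$. Then $K=\{|s|+|t|\le1,\ |t|\le\kappa\}$. Checking its vertices gives
\[
\sigma_\lambda^2=\max\{\lambda,\ \kappa^2+\lambda(1-\kappa)^2\}.
\]
In particular $\sigma_1^2=1$. Under either theorem, a parallel trial therefore needs asymptotically $1/\sigma^2_{1/\pi^2}$ times as many patients as a crossover trial with unknown carryover. This ratio equals $\pi^2$ exactly when $\kappa\le2/(1+\pi^2)\approx0.184$. Table 1 gives other values.

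\begin{table}[h!]
\centering
\caption{Worst-case variances, and the ratio of parallel to crossover sample sizes.}
\begin{tabular}{ccccc}
\hline
$\kappa$ & No carryover & Unknown carryover & Parallel & Ratio\\
\hline
0.10 & 0.010 & 0.101 & 1 & 9.87\\
0.25 & 0.063 & 0.119 & 1 & 8.37\\
0.50 & 0.250 & 0.275 & 1 & 3.63\\
1.00 & 1 & 1 & 1 & 1\\
\hline
\end{tabular}
\end{table}

These ratios compare worst cases, which occur at different distributions in the two designs. For a comparison at a fixed distribution, let $p=1/2$ and let $S$ and $T$ be independent given $X$. Averaging $\phi$ over $T$ reduces \eqref{J} to one dimension. The price of carryover is then $1/I(S)$, the reciprocal of the Fisher information of $S$, whereas discarding period 2 costs $\Var S$. The ratio of these costs is $1$ for normal $S$, $9/\pi^2$ for logistic $S$, $1/2$ for Laplace $S$, and $0$ for uniform $S$. The Gaussian errors in the simulations of Nguyen et al.\ fall in the equality case of Theorem \ref{t:gauss}(a).

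\section{Discussion}

With additive carryover of unknown size, the means of the period 2 responses say nothing about the treatment effect, but the shape of the joint distribution does. One extra term in the crossover reward recovers all of this information asymptotically.

The gain depends on \eqref{model}, in which patients with the same covariates and sequence share the same carryover. If carryover may vary arbitrarily among such patients, the outcome distributions are unrestricted, the period 1 bound applies again, and the augmented reward can be biased. The assumption can be examined by comparing the residual distributions in the two sequences. It is doubtful when responses pile up at the ends of a fixed measurement scale.

Our results are asymptotic, and crossover trials are often small. The frequencies and penalty in Algorithm 1 were chosen for the proofs, and we have not studied finite-sample performance. Data-driven tuning, and carryover that also rescales the response, remain to be studied.

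\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Athey, S., Bickel, P. J., Chen, A., Imbens, G. W. and Pollmann, M. (2023). Semiparametric estimation of treatment effects in randomized experiments. arXiv:2109.02603.

Beran, R. (1974). Asymptotically efficient adaptive rank estimates in location models. \emph{Ann. Statist.} 2.

Bhatia, R. and Davis, C. (2000). A better bound on the variance. \emph{Amer. Math. Monthly} 107.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.} 9.

Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10.

Chen, J., Fu, H., He, X., Kosorok, M. R. and Liu, Y. (2018). Estimating individualized treatment rules for ordinal treatments. \emph{Biometrics} 74.

Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21.

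Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. \emph{Probab. Theory Related Fields} 99.

Freeman, P. R. (1989). The performance of the two-stage analysis of two-treatment, two-period crossover trials. \emph{Stat. Med.} 8.

Grizzle, J. E. (1965). The two-period change-over design and its use in clinical trials. \emph{Biometrics} 21.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66.

Hirano, K. and Porter, J. R. (2009). Asymptotics for statistical treatment rules. \emph{Econometrica} 77.

Huber, P. J. (1974). Fisher information and spline interpolation. \emph{Ann. Statist.} 2.

Jiang, Z. and Ding, P. (2025). Principled analysis of crossover designs: causal effects, efficient estimation, and robust inference. arXiv:2511.09215.

Kim, M. (2026). Structured semiparametric estimation of average treatment effects with treatment-specific non-Gaussian error distributions. arXiv:2604.07770.

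Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. \emph{Theory Probab. Appl.} 38.

Liu, S. and Zhang, J. L. (2026). Analyzing within-subject experiments: identification, testing, and sensitivity. arXiv:2608.26606.

Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. \emph{J. Econometrics} 38.

Nguyen, C. T., Luckett, D. J., Kahkoska, A. R., Shearrer, G. E., Spruijt-Metz, D., Davis, J. N. and Kosorok, M. R. (2019). Estimating individualized treatment regimes from crossover designs. arXiv:1902.05499.

Senn, S. (2002). \emph{Cross-over Trials in Clinical Research}, 2nd ed. Wiley.

Shi, D. and Ye, T. (2024). Behavioral carry-over effect and power consideration in crossover trials. arXiv:2302.01246.

Stein, C. (1956). Efficient nonparametric testing and estimation. \emph{Proc. Third Berkeley Symp.} 1.

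Stoye, J. (2009). Minimax regret treatment choice with finite samples. \emph{J. Econometrics} 151.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. \emph{J. Amer. Statist. Assoc.} 107.
\par}

\section*{Appendix}

Theorem \ref{t:eff} uses the following assumptions.
\begin{enumerate}
\item \emph{Positivity}: $p(X)$ is known and lies in $[p_0,1-p_0]$ for some $p_0>0$.
\item \emph{Conditional exchangeability}: $\{Y^*(1),Y^*(-1)\}\perp A\mid X$.
\item \emph{Consistency with additive carryover}: \eqref{model} holds.
\item \emph{Moments}: $E(|Z|^2\mid X,A)\le M_0$ for some finite $M_0$. Along a submodel, one constant must serve for all members.
\item \emph{Regression rates}: both fits in Algorithm 1 have $\|e\|_{L_2(P_X)}=O_P(n^{-1/4-\eta})$ for some $\eta>0$.
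\end{enumerate}
Assumptions 1--3 are the causal assumptions of Nguyen et al., with the sign of $\delta$ taken from their outcome model. Assumption 4 weakens their boundedness condition. We do not assume a constant error covariance. Theorems \ref{t:strata} and \ref{t:holder} use only Assumptions 1--3 and their own hypotheses.

We write DQM for differentiable in quadratic mean, and $d_H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$.

\medskip
\noindent\emph{Proof of Lemma \ref{lem:reward}.}
For admissible $M$, the inverse in \eqref{gamma} has operator norm at most $k$. So $(\bar b,G,\gamma)$ is bounded by $C_k$ and is $C_k$-Lipschitz in $M$. The first two derivatives of $\wh\phi$ are therefore bounded by $C_k$. Put $\varepsilon_a=m_a-\wh m_a$, so that $\wh\xi=\xi+\varepsilon_A$. The bound on $|\wh\Gamma-\Gamma_k|$ follows.

Since $\xi\perp A\mid X$, taking expectations given $X$ yields
\[
E\wh\Gamma=\wh\tau+\ell^\top(p\varepsilon_1+q\varepsilon_{-1})+E\{\wh\phi(\xi+\varepsilon_1)-\wh\phi(\xi+\varepsilon_{-1})\}.
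\]
We have $E\nabla\wh\phi(\xi)=v+(G-\wh G)^\top\wh\gamma$. By Taylor's theorem, the last term in the display is within $C_ke_0^2$ of $v^\top(\varepsilon_1-\varepsilon_{-1})$. Now $p\ell+v=(1,0)^\top$ and $q\ell-v=(0,-1)^\top$. The linear terms thus sum to $\varepsilon_{1,1}-\varepsilon_{-1,2}=\tau-\wh\tau$, which proves the bias bound.

The remaining claims follow from $\ell^\top\xi=T-\tau(X)$, $E(\omega\mid X,\xi)=0$ and $E(\omega^2\mid X,\xi)=1/(pq)$. \qed

\medskip
For the next lemma, fix $x$ and take expectations and norms under $Q_x$. Let $\phi^*$ be the element of least norm in the $L_2$ closure of the affine set $\{\phi\in\mc C:E\phi=0,\ E\nabla\phi=v\}$. Thus $\|\phi^*\|^2=J$. Put $u=E(\xi\phi^*)$.

\begin{alem}\label{a:structure}
(i) $J_k\downarrow J$ and $\|\phi_k-\phi^*\|^2\le J_k-J$.

(ii) $E(\phi\phi^*)=u^\top E\nabla\phi$ for all $\phi\in\mc C$, and $u^\top v=J$.

(iii) Suppose $J>0$, and write $\xi=yu+y'u^\perp$ with $u^\perp$ a unit vector orthogonal to $u$. Almost surely, $y$ has an absolutely continuous conditional density $f$ given $y'$, and $-f'/f=\phi^*$.

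(iv) The law of $\xi+tu$ is DQM at $t=0$ with score $\phi^*$. Its distance $d_H$ from $Q_x$ is at most $|t|\sqrt J/2$.
\end{alem}

\begin{proof}
(i) Clearly $J_k$ is nonincreasing and $J_k\ge\|\phi_k\|^2\ge J$. Take $\phi$ in the affine set. Multiply it by a smooth cutoff $\chi(z/R)$, extend the result periodically with period $2\pi N$ for a large integer $N$, and take a Fej\'er mean. Each step approximates the function and its gradient in $L_2(Q_x)$. For the first two steps this is dominated convergence, and for the third the convergence is uniform.

The result is a trigonometric polynomial with rational frequencies. Adding a small affine function restores the two constraints and gives a function of the form \eqref{ridge}. Its penalty vanishes as $k\to\infty$, so $J_k\to J$. Finally, $\|\phi_k-\phi^*\|^2=\|\phi_k\|^2-J$ by orthogonality.

(ii) The minimizer $\phi^*$ has mean zero and is orthogonal to every function in $\mc C$ with zero mean gradient. Apply this to $\phi(z)-z^\top E\nabla\phi$. Taking $\phi=\phi_k$ and letting $k\to\infty$ gives $u^\top v=J$.

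(iii) Apply (ii) to products $\chi_1(y)\chi_2(y')$ of compactly supported $C^1$ functions, with $\chi_1$ in a countable dense family. Almost surely, $E\{\chi_1'(y)\mid y'\}=E\{\chi_1(y)\phi^*\mid y'\}$ for all $\chi_1$. The distributional derivative of the conditional law is therefore $-\phi^*$ times that law, which is a finite measure. So the law has a density $f$, and $f'=-\phi^*f\in L_1$.

(iv) If $J=0$, then $\phi^*$ and $u$ vanish. Otherwise, on almost every line, $\sqrt f$ has $L_2$ derivative $-\phi^*\sqrt f/2$. Translation of $\sqrt f$ is then $L_2$-differentiable, with squared increment at most $t^2E(\phi^{*2}\mid y')/4$. Integrate over $y'$ by dominated convergence.
\end{proof}

Since $J_k\le v^\top\Sigma v\le M_0$, part (i) shows that $\phi_k(\xi,X)$ converges in $L_2(P)$. We may thus take $\phi^*$ jointly measurable, and $\Gamma_k\to\Gamma^*=\tau+\ell^\top\xi+\omega\phi^*$ in $L_2(P)$.

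\medskip
\noindent\emph{Proof of Theorem \ref{t:eff}.}
(a) We first show that $h\Gamma^*-\theta_h$ is a gradient. Let $P_t$ be a DQM submodel through $P$ with score $\dot l$, and fix $k$. Apply Lemma \ref{lem:reward} under $P_t$, using the regressions of $P$ as the fits.

By Cauchy--Schwarz and Assumption 4, $e_0(x)\le C_k\sum_ad_{x,a}$. Here $d_{x,a}$ is the distance $d_H$ between the conditional laws of $Z$ given $(x,a)$ under $P_t$ and $P$. The triangle inequality gives $P_td_{X,A}^2\le4d_H^2(P_t,P)=O(t^2)$. By positivity, $P_te_0^2=O(t^2)$. Hence
\[
\theta_h(P_t)-\theta_h(P)=(P_t-P)(h\Gamma_k)+O(t^2)=tE(h\Gamma_k\dot l)+o(t).
\]
The last step uses DQM and the boundedness of $P_t\Gamma_k^2$. The derivative does not depend on $k$, so it equals $E(h\Gamma^*\dot l)$.

Next we show that this gradient lies in the closed tangent space. Let $r(X,\xi)$ be bounded, centered and continuous in $\xi$, and let $c\in\mathbb R$. Tilt the law of $(X,\xi)$ by $1+tr$, keep $p$ unchanged, and set
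\[
Z=m_A(X)+\xi+tc\,\omega h(X)u(X).
\]
The two conditional laws of $Z$ remain translates and $u$ is bounded, so this is a submodel. By Lemma \ref{a:structure}(iv) and dominated convergence, it is DQM with score $r+c\,\omega h\phi^*$. These scores form a linear space whose closure contains
\[
h\Gamma^*-\theta_h=(h\tau-\theta_h+h\ell^\top\xi)+\omega h\phi^*.
\]
This function is therefore the efficient influence function. Its variance follows from the conditional moments of $\omega$.

(b) Condition on one training half. By Lemma \ref{lem:reward},
\[
\sup_h|P\{h(\wh\Gamma-\Gamma^*)\}|\le C_k\|e\|_2^2=o_P(n^{-1/2}),
\]
and $\|\wh\Gamma-\Gamma^*\|_2\le C_k\|e\|_2+\|\Gamma_k-\Gamma^*\|_2=o_P(1)$. The class $\{h(\wh\Gamma-\Gamma^*):h\in\mc H\}$ has envelope $C|\wh\Gamma-\Gamma^*|$, and its uniform entropy integral is bounded in terms of $\mc H$ alone. The expected supremum of its empirical process is thus at most a constant times the $L_2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). Adding the two halves completes the proof. \qed

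\medskip
\noindent\emph{Proof of Theorem \ref{t:gauss}.}
(a) The choice $\phi(z)=v^\top z$ gives the inequality. Equality holds exactly when $\phi^*=U$. By Lemma \ref{a:structure}(ii) and the orthogonality characterization of $\phi^*$, this is equivalent to
\begin{equation}\label{stein}
E(\phi U)=(\Sigma v)^\top E\nabla\phi\quad\text{for all }\phi\in\mc C.
\end{equation}
Let $U'$ be the centered regression residual. Translation of $\xi$ by $\Sigma v$ increases $U$ by $\Var U$ and leaves $U'$ fixed. Apply \eqref{stein} to the real and imaginary parts of $\exp(isU+itU')$. The joint characteristic function then satisfies $\partial_s\chi(s,t)=-s\Var(U)\chi(s,t)$. Hence $\chi(s,t)=e^{-s^2\Var(U)/2}\chi(0,t)$, which is the stated condition. Conversely, that condition gives \eqref{stein} by Gaussian integration by parts.

(b) Let $f$ be the density and $\rho=-\nabla f/f$. Integration by parts, with a cutoff, gives $E\nabla\phi=E(\phi\rho)$ on $\mc C$. In particular $E(\xi\rho^\top)=\mathrm{Id}$, so $I$ is nonsingular. Lemma \ref{a:structure}(ii) gives $\phi^*=u^\top\rho$. The constraint $E(\phi^*\rho)=v$ then gives $u=I^{-1}v$, and $J=u^\top v$.

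(c) Lemma \ref{a:structure}(ii) gives $E\{\chi(U)\phi^*\}=JE\chi'(U)$ for compactly supported $C^1$ functions $\chi$. If $J>0$, the argument for Lemma \ref{a:structure}(iii) shows that $U$ has an absolutely continuous density with square-integrable score $E(\phi^*\mid U)/J$. \qed

\medskip
The minimax theorems need three further lemmas. From now on $p=1/2$.

\begin{alem}\label{a:fisher}
Let $V\in[a,b]$ have a density $f$ that is absolutely continuous on $\mathbb R$, with finite Fisher information $I$. Then
\[
\pi^2/I\le(b-EV)(EV-a).
\]
\end{alem}

\begin{proof}
It suffices to prove this for every slightly larger interval. After rescaling, we may therefore assume that $[a,b]=[-1,1]$ and that the support of $V$ lies in its interior. Put $\mu=EV$ and
\[
r(z)=(1-2\mu z+\mu^2)^{1/2},\qquad \zeta(z)=\{1-r(z)\}/\mu,
\]
with $\zeta(z)=z$ if $\mu=0$. Then $r'=-\mu/r$, $\zeta'=1/r$ and $\zeta(\pm1)=\pm1$. The function
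\[
\chi=\frac\pi r\tan\frac{\pi\zeta}2+\frac\mu{r^2}
\]
is smooth on $(-1,1)$, and differentiation gives $2\chi'-\chi^2=\pi^2/r^2+3\mu^2/r^4$. Expand $E(\chi+f'/f)^2\ge0$, integrate by parts, and apply Jensen's inequality:
\[
I\ge E(2\chi'-\chi^2)\ge\pi^2E(r^{-2})\ge\frac{\pi^2}{Er^2}=\frac{\pi^2}{1-\mu^2}.\qedhere
\]
\end{proof}

\begin{alem}\label{a:worst}
Let $\lambda=1/\pi^2$. Every law of $(S,T)$ on $K$ satisfies $\Var T+4J\le\sigma_\lambda^2$. Moreover, $\Var T+4J_k\le\sigma_\lambda^2+o(1)$ as $k\to\infty$, uniformly over these laws.
\end{alem}

\begin{proof}
The first claim is immediate if $J=0$. Otherwise, condition on $y'$ in Lemma \ref{a:structure}(iii). This confines $(S,T)$ to a chord of $K$. Since $v=(1/2,1/2)^\top$, translation by $u$ increases $S$ by $2u^\top v=2J$. The conditional Fisher information of $S$ is therefore $I(y')=E(\phi^{*2}\mid y')/(2J)^2$. Its mean is $1/(4J)$, so Jensen's inequality gives $4J\le E\{1/I(y')\}$.

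Given $y'$, let $(S',T')$ be a random endpoint of the chord with the same conditional mean as $(S,T)$. Convexity gives $E(T^2\mid y')\le E(T'^2\mid y')$. Lemma \ref{a:fisher} gives $1/I(y')\le\Var(S'\mid y')/\pi^2$. Since $(S',T')\in K$,
\[
\Var T+4J\le E(T'^2+S'^2/\pi^2)\le\sigma_\lambda^2.
\]

For the second claim, note that the laws on $K$ form a weakly compact set. By \eqref{gamma}, $\Var T+4J_k$ is continuous on it. For $\epsilon>0$, the closed sets $\{\Var T+4J_k\ge\sigma_\lambda^2+\epsilon\}$ decrease in $k$ and have empty intersection. They are therefore eventually empty.
\end{proof}

\begin{alem}\label{a:family}
Fix one of the three settings and $\epsilon\in(0,1)$. There is a family $P_\theta$ of trials without covariates, defined for $\theta$ near zero, with $(S,T)\in K$, $ET=\theta$, and the following properties.

(i) The observed law is DQM at zero with information $1/\sigma_*^2$, where $\sigma_*^2\ge(1-\epsilon)\sigma_\lambda^2$.

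(ii) Negating the responses exchanges the observed laws under $\theta$ and $-\theta$.

(iii) The law of $Z$ given $A$ is Lipschitz in $\theta$ in $1$-Wasserstein distance.
\end{alem}

\begin{proof}
Choose an interior point $(s,t)$ of $K$ with $s,t>0$ and $t^2+\lambda s^2>(1-\epsilon)\sigma_\lambda^2$.

Suppose first that $\lambda\in\{0,1/\pi^2\}$. Put $\sigma_*^2=t^2+\lambda s^2$, $\theta_1=\theta t^2/\sigma_*^2$ and $\theta_2=\theta-\theta_1$. Let $T_0\in\{-t,t\}$ have mean $\theta_1$. Independently, let $V$ have density $\cos^2(\pi z/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Set
\[
S=sV,\qquad T=T_0+\theta_2,\qquad\delta_a=a\theta_2.
\]
For small $\theta$, symmetry and convexity give $(S,T)\in K$. The observations are equivalent to
\[
(A,\ Z_1-Z_2,\ Z_1+Z_2)=(A,\ T_0,\ sV+A\theta_2).
\]
The information at zero is
\[
\frac{(t^2/\sigma_*^2)^2}{t^2}+\frac{\pi^2(\lambda s^2/\sigma_*^2)^2}{s^2}=\frac1{\sigma_*^2}.
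\]
Properties (ii) and (iii) are immediate, and $\delta_a=0$ when $\lambda=0$.

Now let $\lambda=1$, take $\delta_a=0$, and use the coordinates $(Y^*(1),Y^*(-1))$. Let $z_*$ be the point corresponding to $(s,t)$. Join $z_*$ to $-z_*$ by a finite chain of interior points of $K$ in which consecutive points share a coordinate. Let $F$ consist of this chain and its negative. Choose a law $Q$ with support $F$, invariant under negation, with so much mass on $\pm z_*$ that
\[
\sigma_*^2:=E_Q(S^2+T^2)=2E_Q|z|^2\ge(1-\epsilon)\sigma_1^2.
\]

Any two signed measures of total mass zero on the coordinate projections of $F$ are the marginals of a signed measure on $F$. Indeed, by linear duality it suffices that they annihilate every pair $(f_1,f_2)$ with $f_1(z_1)+f_2(z_2)=0$ on $F$. The chain forces both functions in such a pair to be constant.

Let $Q_1,Q_2$ be the marginals of $Q$. Choose $\nu$ on $F$ with marginals $2z_1Q_1/\sigma_*^2$ and $-2z_2Q_2/\sigma_*^2$. For small $\theta$, $Q+\theta\nu$ is a probability law with $ET=\theta$. The likelihood ratio of $(A,Y_1)$ relative to $\theta=0$ is $1+2\theta AY_1/\sigma_*^2$. Since $EY_1^2=\sigma_*^2/4$, the information is $1/\sigma_*^2$. Properties (ii) and (iii) again follow directly.
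\end{proof}

In the upper bounds below we treat $\lambda=1/\pi^2$. For $\lambda=0$ and $\lambda=1$, the same arguments apply with the rewards $T$ and $2AY_1=T+AS$. These are bounded, have conditional mean $\tau$ and conditional variance at most $\sigma_\lambda^2$, and need no fitting.

\medskip
\noindent\emph{Proof of Theorem \ref{t:strata}.}
Consider one stratum with $N$ patients. The true and fitted residuals are bounded in terms of $K$, whatever the carryover. Thus the sample matrix $\wh M$ is admissible for a suitable $M_1$. Let $\mc E$ be the event that both fits are defined and have $e\le N^{-1/3}$. Hoeffding's inequality gives $P(\mc E^c)=O(1/N)$ uniformly. Conditioning on each training half in turn, Lemma \ref{lem:reward} gives
\begin{equation}\label{rem}
E\big[\{\mathbb P_N(\wh\Gamma-\Gamma_k)\}^21_{\mc E}\big]\le C_k(N^{-4/3}+N^{-5/3})=o(1/N).
\end{equation}
The variables $\Gamma_k-\tau$ are centered and bounded by $C_k=o(\sqrt N)$. By Lemma \ref{a:worst}, their variance is at most $\sigma_\lambda^2+o(1)$ uniformly.

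Take any sequence of distributions. Pass to a subsequence along which $\sqrt N|\tau|\to a\in[0,\infty]$ and $\Var\Gamma_k\to\bar\sigma^2\le\sigma_\lambda^2$. Let $r_N$ be $|\tau|$ times the probability of choosing the wrong sign. If $a<\infty$, then \eqref{rem} and the Lindeberg theorem give $\sqrt Nr_N\to a\Phi(-a/\bar\sigma)\le c_0\sigma_\lambda$, with limit zero if $a\bar\sigma=0$. If $a=\infty$, Chebyshev's inequality gives
\[
\sqrt Nr_N\le\frac{C}{\sqrt N|\tau|}+\frac C{\sqrt N}\to0.
\]
Hence $\sup r_N\le\{c_0\sigma_\lambda+o(1)\}/\sqrt N$. For any $\epsilon>0$, all stratum sizes lie within a factor $1\pm\epsilon$ of $nw_x$, except with exponentially small probability. Summing with weights $w_x$ gives the upper bound.

For the lower bound, put $N_x^+=\lceil(1+\epsilon)nw_x\rceil$. In stratum $x$, use Lemma \ref{a:family} with $\theta=\pm a/\sqrt{N_x^+}$, choosing the signs independently and uniformly. Other strata carry no information about this sign. With probability tending to one, the stratum has at most $N_x^+$ patients. By local asymptotic normality, the Bayes error with $N_x^+$ patients tends to $\Phi(-a/\sigma_*)$. The limit inferior of $\sqrt n$ times the Bayes regret is thus at least
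\[
a\Phi(-a/\sigma_*)(1+\epsilon)^{-1/2}\sum_x\sqrt{w_x}.
\]
Maximize over $a$ and let $\epsilon\to0$. \qed

\medskip
\noindent\emph{Proof of Theorem \ref{t:holder}.}
Put $g_j=\int g^j$ and $\varrho=d/(2\beta+d)$. Define the bandwidth $h$ by
\[
nh^{2\beta+d}g_2=2\varrho\,\sigma_\lambda^2\log n.
\]
We must show that the minimax risk is asymptotic to $h^\beta$.

\emph{Upper bound.} In Algorithm 1, use averages over cubes with side of order $n^{-1/(\beta+d)}$. The Wasserstein condition and the boundedness of $\xi$ make $m_a$ and $M$ H\"older of order $\beta/2$, with constant $C_k$. Binomial tail bounds and Hoeffding's inequality then show that, with probability $1-O(1/n)$, both fits satisfy
\[
\sup_xe(x)\le e_n:=C_kn^{-\beta/(2\beta+2d)}.
\]
Since $C_k$ is at most a power of $\log n$, we have $C_ke_n^2=o(h^\beta)$.

Take a grid in $\mc X_0$ of mesh $h/\log n$. It has $n^{\varrho+o(1)}$ points. At a grid point $x$, let $\widetilde\tau(x)=\sum_iw_i\wh\Gamma_i$, where the weights are proportional to $g\{(X_i-x)/h\}$ and sum to one. Extend $\widetilde\tau$ from the nearest grid point and put $\wh D=\sign\widetilde\tau$. The loss is at most the maximum of $|\widetilde\tau-\tau|$ over the grid, plus $o(h^\beta)$.

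By Bernstein's inequality, with probability $1-O(1/n)$ and uniformly over the grid, $\max_iw_i\le C/(nh^d)$ and
\[
\sum_iw_i|X_i-x|^\beta=h^\beta\Big\{1-\frac{g_2}{g_1}+o(1)\Big\},\qquad
\sum_iw_i^2=\frac{g_2+o(1)}{g_1^2nh^d}.
\]
The first sum bounds the smoothing bias.

For each half, condition on all covariates and on the other half. Lemma \ref{lem:reward} and Hoeffding's inequality give, with probability $1-O(1/n)$ and uniformly over the grid,
\[
\Big|\sum_iw_i(\wh\Gamma_i-\Gamma_{k,i})\Big|\le C_ke_n^2+C_ke_n\sqrt{\frac{\log n}{nh^d}}=o(h^\beta).
\]
Given the covariates, the variables $\Gamma_{k,i}-\tau(X_i)$ are independent, centered and bounded by $C_k$. By Lemma \ref{a:worst}, their variances are at most $\sigma_\lambda^2+o(1)$. As $C_kh^\beta\to0$, Bernstein's inequality gives, for fixed $a>0$ and covariates as above,
\[
P\Big[\Big|\sum_iw_i\{\Gamma_{k,i}-\tau(X_i)\}\Big|>a\,h^\beta g_2/g_1\Big]\le n^{-a^2\varrho+o(1)}.
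\]
A union bound with $a=1+\epsilon$ shows that the loss is at most $\{1+\epsilon+o(1)\}h^\beta$ with probability tending to one. With $a$ large, the loss is $O(h^\beta)$ with probability $1-O(1/n)$. The loss is always bounded, and all these estimates are uniform over the model. The upper bound follows.

\emph{Lower bound.} Put $\tilde h=(1-\epsilon)h$. Choose $n^{\varrho+o(1)}$ points $x_j\in\mc X_0$ that are at least $(2+2^{1/\beta})\tilde h$ apart. For independent uniform signs $s_j$, let
\[
\tau(x)=\sum_js_j\tilde h^\beta g\{(x-x_j)/\tilde h\},
\]
and use the trial $P_{\tau(x)}$ of Lemma \ref{a:family} at $x$. The spacing ensures that $|\tau(x)-\tau(x')|\le|x-x'|^\beta$. Since $|\tau|\le h^\beta$, also $|\tau(x)-\tau(x')|\le(2h^\beta)^{1/2}|x-x'|^{\beta/2}$. By Lemma \ref{a:family}(iii), the Wasserstein condition holds for large $n$.

Condition on the covariates. With probability tending to one, the sum of $\tau(X_i)^2$ over the $j$th bump is $\{1+o(1)\}n\tilde h^{2\beta+d}g_2$, uniformly in $j$. By DQM, the Hellinger affinity of the observed laws under $P_\theta$ and $P_{-\theta}$ is $1-\theta^2/(2\sigma_*^2)+o(\theta^2)$. Let $f_\pm$ be the joint densities of the data in the bump under $s_j=\pm1$. Their affinity satisfies
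\[
\mc A_j=\int\sqrt{f_+f_-}\ge n^{-\varrho'+o(1)},\qquad\varrho'=(1-\epsilon)^{2\beta+d-1}\varrho<\varrho.
\]

Let $\Lambda=\log(f_+/f_-)$, and let $E_*$ denote expectation under the product density $\sqrt{f_+f_-}/\mc A_j$. Under this density, the summands of $\Lambda$ are independent, and they are centered by Lemma \ref{a:family}(ii). The inequality $\sqrt{ab}\log^2(a/b)\le4(\sqrt a-\sqrt b)^2$ then gives $E_*\Lambda^2=O(\log n)$. By Jensen's inequality, the Bayes error for $s_j$ is
\[
\tfrac12\int\min(f_+,f_-)=\tfrac12\mc A_jE_*e^{-|\Lambda|/2}\ge\tfrac12\mc A_je^{-O(\sqrt{\log n})}\ge n^{-\varrho'+o(1)}.
\]
The signs and their data are independent across bumps. The probability that any procedure gets all the signs right is therefore at most $\exp\{-n^{\varrho-\varrho'+o(1)}\}$, which tends to zero. One wrong decision at a point $x_j$ costs $\tilde h^\beta$. Letting $\epsilon\to0$ completes the proof. \qed

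\end{document}
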